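\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal iteration complexity of Douglas-Rachford-Tseng type splitting with one stored vector and an inner loop of fixed length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Douglas-Rachford-Tseng method of Alves and Geremia solves four-operator monotone inclusions while passing only one vector from each iteration to the next. The price is an inner loop whose length is logarithmic in the tolerance $\rho$. We determine what is lost when this loop is cut short. Consider all stationary splitting methods that store one vector and evaluate $N\geq 2$ resolvents per iteration, with arbitrary stepsizes and coefficients and any number of forward steps. For each $N$, we prove that the least number of iterations after which such a method can keep its output within tolerance $\rho$ is $\Theta(\rho^{-2N/(2N-1)})$ in the ergodic sense and $\Theta(\rho^{-2N/(2N-1)}\log(1/\rho))$ in the pointwise sense. A regularized and truncated Douglas-Rachford-Tseng method attains both bounds. It follows that $\Theta(\log(1/\rho)/\log\log(1/\rho))$ resolvents per iteration are necessary and sufficient to match the Douglas-Rachford complexity up to logarithmic factors. We also show that no method of this class converges on all problems, whatever the value of $N$.
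\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. We study the \emph{four-operator monotone inclusion problem} (MIP)
\begin{align}\label{eq:mip}
0\in A(z)+C(z)+F_1(z)+F_2(z).
\end{align}
Here $A$ and $C$ are maximal monotone and are accessed through their resolvents $J_{\gamma A}=(I+\gamma A)^{-1}$ and $J_{\gamma C}$, the operator $F_1$ is monotone and Lipschitz continuous, and $F_2$ is cocoercive. We write $F:=F_1+F_2$ and $B:=C+F$. Our question is how fast \eqref{eq:mip} can be solved without extra variables when the work per iteration is limited. The answer is stated in Subsection \ref{sub:main}.

\subsection{The Douglas-Rachford-Tseng method of Alves and Geremia}

The Douglas-Rachford splitting (DRS) method \cite{LM} for $0\in A(z)+B(z)$ updates a single vector of $\HH$, but it needs $J_{\gamma B}$, which is not available in \eqref{eq:mip}. Alves and Geremia \cite[Algorithm 5]{AG} approximate $J_{\gamma B}$ by an inner loop of Tseng's type \cite{Ts}. This loop restarts from the current outer iterate, so no other vector survives an outer iteration. They point out this absence of extra variables as a new feature of their method. For a fixed stepsize, their ergodic bound is $\mathcal O(1/\rho)$ outer iterations, each with $\mathcal O(\log(1/\rho))$ inner iterations.

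No inner loop is needed if a second vector is stored. One can then apply Tseng's method to a primal-dual form of \eqref{eq:mip} \cite{CP}, and its ergodic complexity is $\mathcal O(1/\rho)$ \cite{MS}. No inner loop is needed with one vector either, if $F_1=0$ \cite{DY} or $A=0$ \cite{Ts}.

\subsection{The forward-Douglas-Rachford-forward (FDRF) method of Ryu and V\~u}

The natural one-vector candidate without an inner loop is the FDRF method \cite{RV}:
\begin{align}\label{eq:fdrf}
y=J_{\gamma A}(z),\qquad x=J_{\gamma C}(2y-z-\gamma F(y)),\qquad z_+=z+x-y-\gamma(F(x)-F(y)).
\end{align}
Ryu and V\~u proved that it converges for small $\gamma$ if $A$ is cocoercive, and that in general it can diverge for every $\gamma>0$. Their counterexample concerns \eqref{eq:fdrf} only. It leaves open whether a few more evaluations, or other coefficients, could replace the growing inner loop of \cite{AG}.

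\subsection{The main contributions}\label{sub:main}

Let $\MM_N$ be the class of stationary methods that store one vector and evaluate at most $N$ resolvents of $A$ and $C$ per iteration. Let $K_N^{\rm p}(\rho)$ and $K_N^{\rm e}(\rho)$ be the least numbers of iterations after which some method in $\MM_N$ keeps its pointwise, respectively ergodic, output within tolerance $\rho$ on all normalized problems (see Subsection \ref{sub:model}). We prove that, for each fixed $N\geq2$ and as $\rho\to0$,
\begin{align}\label{eq:main}
K_N^{\rm p}(\rho)=\Theta\Big(\rho^{-\frac{2N}{2N-1}}\log\frac1\rho\Big),\qquad
K_N^{\rm e}(\rho)=\Theta\Big(\rho^{-\frac{2N}{2N-1}}\Big).
\end{align}
The optimal exponents for $N=2,3,4,\dots$ are thus $4/3,\ 6/5,\ 8/7,\dots$

Section \ref{sec:upper} proves the upper bounds, with absolute constants. Section \ref{sec:lower} proves the lower bounds, which are the main results, with constants of order $N^{-2}$. They hold for affine operators on $\R^2$. The method may be tuned to $\rho$, and its fixed points need not correspond to exact solutions. There are two further consequences.
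\begin{itemize}
\item To obtain $\mathcal O(1/\rho)$ iterations up to logarithmic factors, the number of resolvents per iteration must be of order at least $\log(1/\rho)/\log\log(1/\rho)$, and this order suffices (Corollary \ref{cor:length}). So no stationary one-vector method can match the outer complexity of \cite{AG} and shorten its inner loop by more than a doubly logarithmic factor.
\item No method in $\bigcup_N\MM_N$ converges on all instances of \eqref{eq:mip} (Corollary \ref{cor:none}). In particular, no fixed sequence of additional correction steps repairs \eqref{eq:fdrf}.
\end{itemize}

\subsection{Closest related works}

The number of stored vectors is called the \emph{lifting} of a method. Our model is that of Ryu \cite{Ry}, with forward steps added as in \cite{MBG} and with no limit of one evaluation per operator. Ryu showed that the zeros of a sum of three operators cannot be encoded as fixed points of a one-vector map built from resolvents. The minimal lifting with one evaluation per operator was found in \cite{MT,MBG}. These obstructions are algebraic, and they are absent for \eqref{eq:mip}, whose solutions are encoded by \eqref{eq:fdrf}. Averaged methods of minimal lifting with cocoercive forward terms are characterized in \cite{ACGN}. Methods with reduced lifting and Lipschitz forward terms are given in \cite{AMTT,DPTT}. To our knowledge, neither \eqref{eq:main} nor the two corollaries have appeared before.

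Our upper bound combines two known ideas. The first is the use of cocoercivity to absorb the error of \eqref{eq:fdrf}; the case $N=2$ of Proposition \ref{pr:descent} is essentially the estimate in the proof of \cite[Theorem 4.1(i)]{RV}. The second is regularization at the level of the tolerance, as in \cite{AMS}. Lower bounds for stationary methods by means of polynomials go back to \cite{ASS}, and were obtained for monotone equations in \cite{GPDO,DW}. Plane rotations serve as test problems in \cite{RV} as well. The new ingredient here is Lemma \ref{lm:refl}, which limits how close to real a rational function with poles on two shifted half-lines can be.

\section{Preliminaries and background}

\subsection{Notation and $\varepsilon$-enlargements}

We write $f\lesssim g$ if $f\leq cg$ for an \emph{absolute} constant $c$. In particular, $c$ does not depend on $N$, on $\rho$ or on the method. Poles of rational functions are counted with multiplicity. Standard facts on monotone operators can be found in \cite{BC}.

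The $\varepsilon$-enlargement of a maximal monotone operator $G$ is
\[
G^\varepsilon(z):=\{v\in\HH\;|\;\inner{z-z'}{v-v'}\geq-\varepsilon\ \text{ whenever } v'\in G(z')\}.
\]
One has $G^0=G$. For any sequence $\{x_j\}$, we write $\overline x_k:=\frac1k\sum_{j=1}^kx_j$. We need the following case of the transportation formula.

\begin{theorem}[{\cite[Theorem 2.3]{BSS}}]\label{th:transport}
Let $G$ be maximal monotone and $v_j\in G(x_j)$ for $j=1,\dots,k$. Then $\varepsilon:=\frac1k\sum_{j=1}^k\inner{x_j-\overline x_k}{v_j-\overline v_k}$ is nonnegative, and $\overline v_k\in G^\varepsilon(\overline x_k)$.
\end{theorem}

\subsection{One-vector splitting methods and their iteration complexity}\label{sub:model}

Given a starting point $z_0$ and constants $L,d_0>0$, we assume:
\begin{itemize}
\item[(A1)] $A$ and $C$ are maximal monotone on $\HH$;
\item[(A2)] $F_1:\HH\to\HH$ is monotone, $F_2:\HH\to\HH$ is cocoercive, and $F$ is $L$-Lipschitz continuous;
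\item[(A3)] there are $x^*$ and $a^*\in A(x^*)$ with $-a^*\in B(x^*)$ and $\norm{x^*-z_0}^2+\norm{a^*}^2/L^2\leq d_0^2$.
\end{itemize}
Under (A1) and (A2), $B$ is maximal monotone. Replacing each operator $G$ by $G(z_0+d_0\,\cdot)/(Ld_0)$, we may and do assume that
\[
z_0=0,\qquad L=d_0=1 .
\]
Such a problem is called \emph{normalized}. A point $u$ is a \emph{$\rho$-solution} if there are $a,b,x,y\in\HH$ and $\varepsilon_a,\varepsilon_b\geq0$ with
\begin{align}\label{eq:crit}
a\in A^{\varepsilon_a}(y),\quad b\in B^{\varepsilon_b}(x),\quad
\max\{\norm{x-u},\ \norm{y-u},\ \norm{a+b},\ \varepsilon_a+\varepsilon_b\}\leq\rho .
\end{align}
It is a \emph{strong} $\rho$-solution if this holds with $\varepsilon_a=\varepsilon_b=0$. This is a version of the termination criterion of \cite{AG} that does not refer to a stepsize.

A \emph{method in $\MM_N$} is a finite list of instructions of the following form. From the input $f_0:=z$ it computes
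\begin{align}\label{eq:model}
f_j=O_j\Big(\sum_{l<j}\lambda_{jl}f_l\Big)\quad(j=1,\dots,n),\qquad
T(z)=\sum_{j=0}^n\lambda'_jf_j,\qquad U(z)=\sum_{j=0}^n\lambda''_jf_j .
\end{align}
At most $N$ of the maps $O_j$ are resolvents $J_{\gamma_jA}$ or $J_{\gamma_jC}$, with $\gamma_j>0$. Each of the others is $F_1$, $F_2$, $F$, or a resolvent of one of these three. The method generates
\[
z_k=T(z_{k-1}),\qquad u_k=U(z_{k-1})\qquad\forall k\geq1 .
\]
We call $u_k$ the \emph{pointwise output} and $\overline u_k$ the \emph{ergodic output}. The length $n$, the order of the evaluations, the stepsizes and the real coefficients are arbitrary and may depend on $\rho$. They are the same for all $k$ and for all normalized problems.

We define $K_N^{\rm p}(\rho)$ as the least $K\geq1$ for which there is a method in $\MM_N$ such that, on every normalized problem, $u_k$ is a strong $\rho$-solution for all $k\geq K$. We define $K_N^{\rm e}(\rho)$ in the same way, requiring instead that $\overline u_k$ be a $\rho$-solution for all $k\geq K$.

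\section{A truncated Douglas-Rachford-Tseng method and its iteration complexity}\label{sec:upper}

This section proves the upper bounds in \eqref{eq:main}. The problem is normalized throughout.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
{\bf Algorithm 1. A regularized and truncated Douglas-Rachford-Tseng method for \eqref{eq:mip}}
\begin{itemize}
\item[(0)] Given $N\geq2$ and $\rho\in(0,1/2]$, set $\mu=\rho/5$, $\gamma=\frac14\mu^{1/(2N-1)}$, $z_0=0$ and $k\leftarrow1$.
\item[(1)] Compute
\[
y_k=J_{(\gamma+\mu)A}(z_{k-1}),\qquad a_k=\frac{z_{k-1}-y_k}{\gamma+\mu},\qquad \widehat y_k=y_k+\mu a_k .
\]
\item[(2)] Starting from $x_k^0=\widehat y_k$, compute
\begin{align}\label{eq:inner}
x_k^j=J_{\frac{\gamma}{1+\gamma\mu}C}\left(\frac{\widehat y_k-\gamma a_k-\gamma F(x_k^{j-1})}{1+\gamma\mu}\right),\qquad j=1,\dots,N-1 .
\end{align}
\item[(3)] Output $u_k=x_k:=x_k^{N-1}$ and set
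\[
r_k=\widehat y_k-x_k,\qquad e_k=\gamma\big(F(x_k)-F(x_k^{N-2})\big),\qquad z_k=z_{k-1}-r_k-e_k .
\]
\item[(4)] Increase $k$ by one and return to step 1.
\end{itemize}
\end{minipage}}
\medskip

\noindent{\bf Remarks.}
\begin{enumerate}
\item Algorithm 1 belongs to $\MM_N$. It is an inexact DRS method for the Yosida approximation $(A^{-1}+\mu I)^{-1}$ of $A$ and the operator $B+\mu I$. The term $e_k$ is Tseng's correction.
\item For $N=2$, it is the FDRF method \eqref{eq:fdrf} applied to this regularized problem.
\end{enumerate}

For the analysis, define
\begin{align}\label{eq:vb}
v_k:=\frac{r_k+e_k}{\gamma},\qquad \widehat b_k:=v_k-a_k,\qquad b_k:=\widehat b_k-\mu x_k .
\end{align}
Then $z_{k-1}=\widehat y_k+\gamma a_k$ and $z_k=z_{k-1}-\gamma v_k$. Moreover,
\begin{align}\label{eq:res}
x_k-y_k=\mu a_k-r_k,\qquad a_k+b_k=v_k-\mu x_k .
\end{align}

\begin{lemma}\label{lm:inner}
For all $k\geq1$, we have $a_k\in A(y_k)$, $b_k\in B(x_k)$ and $(1+\gamma/\mu)\norm{e_k}^2\leq\frac12\norm{r_k}^2$.
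\end{lemma}
\begin{proof}
The first inclusion follows from step 1. By \eqref{eq:inner} with $j=N-1$,
\[
r_k-\gamma a_k-\gamma\mu x_k-\gamma F(x_k^{N-2})\in\gamma C(x_k),
\]
and adding $\gamma F(x_k)$ gives the second. The map $x_k^{j-1}\mapsto x_k^j$ is $\gamma$-Lipschitz and $\gamma\leq1/4$. Hence
\[
\norm{e_k}\leq\gamma^{N-1}\norm{x_k^1-x_k^0},\qquad
\norm{r_k}\geq\Big(1-\frac\gamma{1-\gamma}\Big)\norm{x_k^1-x_k^0}\geq\frac12\norm{x_k^1-x_k^0}.
\]
It remains to note that $4\gamma^{2N-2}(1+\gamma/\mu)\leq4(\frac1{16}+\frac1{64})\leq\frac12$.
\end{proof}

The operator $\mathcal T(x,a):=(B(x)+a)\times(A^{-1}(a)-x)$ is maximal monotone on $\HH\times\HH$, and $(x^*,a^*)$ is one of its zeros. Let $(x_\mu,a_\mu)$ be the zero of $\mathcal T+\mu I$. Monotonicity of $\mathcal T$ gives $\norm{(x_\mu,a_\mu)}\leq\norm{(x^*,a^*)}$. Thus
\begin{align}\label{eq:reg}
a_\mu\in A(x_\mu-\mu a_\mu),\qquad -a_\mu-\mu x_\mu\in B(x_\mu),\qquad \norm{x_\mu}^2+\norm{a_\mu}^2\leq1 .
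\end{align}
Define
\[
D_k:=\norm{z_k-x_\mu-\gamma a_\mu},\qquad
\Gamma_k:=\inner{\widehat y_k-x_\mu}{a_k-a_\mu}+\inner{x_k-x_\mu}{\widehat b_k+a_\mu}.
\]
By \eqref{eq:reg}, Lemma \ref{lm:inner} and the monotonicity of $A$ and $B$,
\begin{align}\label{eq:Gamma}
D_0^2\leq2,\qquad \Gamma_k\geq\mu\big(\norm{a_k-a_\mu}^2+\norm{x_k-x_\mu}^2\big).
\end{align}

\begin{proposition}\label{pr:descent}
For all $k\geq1$,
\begin{align}\label{eq:descent}
D_k^2+\tfrac12\norm{r_k}^2+\gamma\Gamma_k\leq D_{k-1}^2,\qquad D_k^2\leq\Big(1-\frac{\gamma\mu}3\Big)D_{k-1}^2 .
\end{align}
\end{proposition}
\begin{proof}
Substituting $x_k=\widehat y_k-r_k$ and $\widehat b_k=v_k-a_k$ in the definition of $\Gamma_k$, we find
\[
\Gamma_k=\inner{\widehat y_k-x_\mu}{v_k}-\inner{r_k}{v_k}+\inner{r_k}{a_k-a_\mu}.
\]
Since $z_{k-1}=\widehat y_k+\gamma a_k$ and $\gamma v_k=r_k+e_k$, it follows that
\[
\inner{z_{k-1}-x_\mu-\gamma a_\mu}{v_k}=\Gamma_k+\inner{r_k}{v_k}+\inner{e_k}{a_k-a_\mu}.
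\]
Expanding $D_k^2$ with $z_k=z_{k-1}-\gamma v_k$ now gives
\[
D_k^2=D_{k-1}^2-2\gamma\Gamma_k-\norm{r_k}^2+\norm{e_k}^2-2\gamma\inner{e_k}{a_k-a_\mu}.
\]
By Young's inequality and \eqref{eq:Gamma}, we have $-2\gamma\inner{e_k}{a_k-a_\mu}\leq\gamma\Gamma_k+(\gamma/\mu)\norm{e_k}^2$. Lemma \ref{lm:inner} then yields the first inequality in \eqref{eq:descent}. The second follows from the first, because
\[
D_{k-1}^2=\norm{r_k+(x_k-x_\mu)+\gamma(a_k-a_\mu)}^2\leq3\Big(\norm{r_k}^2+\frac{\Gamma_k}\mu\Big)
\leq\frac3{\gamma\mu}\Big(\frac12\norm{r_k}^2+\gamma\Gamma_k\Big).\qedhere
\]
\end{proof}

In the next two theorems we use the bound $1/(\gamma\mu)\leq35\,\rho^{-2N/(2N-1)}$, which follows from step 0.

\begin{theorem}[{\bf pointwise iteration complexity of Algorithm 1}]\label{th:up}
The point $x_k$ is a strong $\rho$-solution whenever $k\geq1+\frac3{\gamma\mu}\log\frac2{(\gamma\mu)^2}$. Hence
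\[
K_N^{\rm p}(\rho)\lesssim\rho^{-\frac{2N}{2N-1}}\log(1/\rho).
\]
\end{theorem}
\begin{proof}
For such $k$, \eqref{eq:descent} gives $D_k\leq D_{k-1}\leq\gamma\mu$. Therefore $\norm{r_k}\leq\mu$, $\Gamma_k\leq\mu$ and $\norm{v_k}=\norm{z_{k-1}-z_k}/\gamma\leq2\mu$. By \eqref{eq:reg} and \eqref{eq:Gamma}, $\norm{a_k}$ and $\norm{x_k}$ are at most $2$. Now \eqref{eq:res} gives $\norm{x_k-y_k}\leq3\mu$ and $\norm{a_k+b_k}\leq4\mu$, and Lemma \ref{lm:inner} provides the inclusions.
\end{proof}

\begin{theorem}[{\bf ergodic iteration complexity of Algorithm 1}]\label{th:ue}
The point $\overline x_k$ is a $\rho$-solution whenever $k\geq2/(\gamma\mu)$. Hence
\[
K_N^{\rm e}(\rho)\lesssim\rho^{-\frac{2N}{2N-1}}.
\]
\end{theorem}
\begin{proof}
Summing the first inequality in \eqref{eq:descent} and using Lemma \ref{lm:inner}, we obtain
\[
\overline\Gamma_k\leq\frac2{\gamma k}\leq\mu,\qquad
\norm{\overline e_k}^2\leq\frac{2\mu}{\gamma k}\leq\mu^2,\qquad
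\norm{\overline v_k}=\frac{\norm{z_0-z_k}}{\gamma k}\leq\frac{2D_0}{\gamma k}\leq2\mu .
\]
Thus $\norm{\overline r_k}=\norm{\gamma\overline v_k-\overline e_k}\leq2\mu$. By \eqref{eq:Gamma} and convexity, $\norm{\overline a_k-a_\mu}$ and $\norm{\overline x_k-x_\mu}$ are at most $1$. Averaging \eqref{eq:res} shows that $\norm{\overline x_k-\overline y_k}$ and $\norm{\overline a_k+\overline b_k}$ are at most $4\mu$.

Theorem \ref{th:transport} gives $\overline a_k\in A^{\varepsilon_a}(\overline y_k)$ and $\overline b_k\in B^{\varepsilon_b}(\overline x_k)$. The sums that define $\varepsilon_a$ and $\varepsilon_b$ can only increase if $y_j$ is replaced by $\widehat y_j=y_j+\mu a_j$ and $b_j$ by $\widehat b_j=b_j+\mu x_j$. Adding the two modified sums, we get
\[
\varepsilon_a+\varepsilon_b\leq\overline\Gamma_k-\inner{\overline r_k}{\overline a_k-a_\mu}-\inner{\overline x_k-x_\mu}{\overline v_k}\leq5\mu=\rho.\qedhere
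\]
\end{proof}

\noindent{\bf Remark.} With $N=\lceil\log(1/\rho)\rceil+1$, Theorem \ref{th:ue} gives the outer and inner orders of \cite{AG} without null steps or an inner stopping test. Unlike the method of \cite{AG}, Algorithm 1 must be given the relative tolerance in advance.

\section{Lower complexity bounds for one-vector splitting methods}\label{sec:lower}

Fix $N\geq2$, $\rho\in(0,1]$, a method in $\MM_N$ and one type of output, pointwise or ergodic.

The argument runs as follows. On the test problems below, an iteration multiplies the state by a rational function $t$. Accuracy forces $|t|\leq1$, and it forces $t\approx1$ on the line where the problem is singular. The derivative of $t$ is therefore almost real on that line. Since $F_1$ shifts the poles that come from $A$ relative to those that come from $C$, this derivative can be almost real only if it is small. The method is then slow on nearly singular problems.

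\subsection{A family of test problems}

Identify $\HH=\R^2$ with $\mathbb C$. For $\alpha\in i\R$ and $\beta\in\mathbb C$, put
\[
m:=\alpha+\beta+i,\qquad R:=1+|\alpha| .
\]
For $\alpha,\beta\in i\R$ with $m\neq0$, consider
\begin{align}\label{eq:test}
A(z)=\alpha z,\qquad C(z)=\beta z-w,\qquad F_1(z)=iz,\qquad F_2=0,\qquad\text{where } w:=m/R .
\end{align}
This problem is normalized, with $x^*=1/R$ and $a^*=\alpha/R$. The operators $A$ and $B$ are affine with skew linear part, so they coincide with their enlargements. Indeed, $v\in A^\varepsilon(y)$ means that $\inner{y-y'}{v-A(y)}\geq-\varepsilon$ for all $y'$, which forces $v=A(y)$, and likewise for $B$. By \eqref{eq:crit}, a $\rho$-solution $u$ therefore satisfies
\[
|mu-w|\leq\rho(1+|\alpha|+|\beta+i|)\leq\rho(2R+|m|).
\]
Write the $k$-th output as $X_kw$. If it is a $\rho$-solution, then
\begin{align}\label{eq:acc}
|mX_k-1|\leq E:=\rho R+\frac{2\rho R^2}{|m|}.
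\end{align}

Suppose that the method evaluates $n_1$ resolvents of $A$ and $n_2$ resolvents of $C$, so that $n_1+n_2\leq N$. Let $Q_1(\alpha):=\prod(1+\gamma_j\alpha)$ and $Q_2(\beta):=\prod(1+\gamma_j\beta)$, where the products run over these two sets of evaluations. On \eqref{eq:test},
\[
J_{\gamma A}(f)=\frac f{1+\gamma\alpha},\qquad J_{\gamma C}(f)=\frac{f+\gamma w}{1+\gamma\beta},
\]
and every other $O_j$ is multiplication by a complex constant. Induction on $j$ in \eqref{eq:model} gives
\[
T(z)=tz+sw,\qquad U(z)=pz+qw,
\]
where each of $t,s,p,q$ has the form
\begin{align}\label{eq:form}
\frac{P(\alpha,\beta)}{Q_1(\alpha)Q_2(\beta)},\qquad P\text{ a complex polynomial},\quad\deg_\alpha P\leq n_1,\quad\deg_\beta P\leq n_2 .
\end{align}
Since $z_0=0$, we obtain
\begin{align}\label{eq:X}
X_k=q+ps\,\frac{1-\varphi_k(t)}{1-t},\qquad
\varphi_k(t):=\begin{cases}t^{k-1}&\text{(pointwise output)},\\ \frac1k\sum_{j=0}^{k-1}t^j&\text{(ergodic output)}.\end{cases}
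\end{align}
The quotient in \eqref{eq:X} is understood as a polynomial in $t$. If $ps$ vanishes identically, then $t$ plays no role in \eqref{eq:X}, and we redefine $t:=0$. Finally, set
\[
g:=1-t,\qquad \Phi:=m(qg+ps).
\]
In Propositions \ref{pr:stable}, \ref{pr:cons} and \ref{pr:slope} we assume:
\begin{itemize}
\item[(H$_\rho$)] on each problem \eqref{eq:test}, all but finitely many outputs are $\rho$-solutions.
\end{itemize}

\begin{proposition}[{\bf stability}]\label{pr:stable}
The following hold:
\begin{itemize}
\item[\emph{(a)}] $|t|\leq1$ whenever $\alpha\in i\R$ and $\re\beta\geq0$;
\item[\emph{(b)}] $|\Phi-g|\leq E|g|$ on each problem \eqref{eq:test};
\item[\emph{(c)}] if the $k$-th output on such a problem is a $\rho$-solution, then $|\varphi_k(t)|\,|1-mq|\leq3E$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:acc}, $\{X_k\}$ is bounded on each test problem. By \eqref{eq:X}, this forces $|t|\leq1$ and $t\neq1$ at all points of $(i\R)^2$ where $mps\neq0$. These points are dense unless $ps\equiv0$, in which case $t=0$. Hence $|t|\leq1$ on $(i\R)^2$. The function $t(\alpha,\cdot)$ is holomorphic on the closed right half-plane and at infinity, so the maximum principle gives (a).

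If $g=0$ on a test problem, then $ps=0$ there. So $\Phi=0$, $X_k=q$ and $\varphi_k(t)=1$, and (b) and (c) follow from \eqref{eq:acc}. If $g\neq0$, then \eqref{eq:X} can be written as
\[
1-mX_k=(1-\varphi_k(t))(1-\Phi/g)+\varphi_k(t)(1-mq).
\]
Since $|t|\leq1$ and $t\neq1$, the Ces\`aro means of $\{\varphi_k(t)\}$ tend to zero. Averaging over $k$ and using \eqref{eq:acc}, we get $|1-\Phi/g|\leq E$, which is (b). The same identity and $|1-\varphi_k(t)|\leq2$ then give (c).
\end{proof}

\subsection{The iteration near the singular line $m=0$}

\begin{proposition}\label{pr:cons}
Let $\beta_0\in i\R\setminus\{0\}$, $\alpha:=-i-\beta_0$ and $\Delta:=8\rho R^2$. Regard $g$ and $\Phi$ as functions of $\beta$, so that $m=\beta-\beta_0$.
\begin{itemize}
\item[\emph{(a)}] Suppose that $\Delta\leq|\beta_0|/(48N)$. Then $|\Phi|\leq3$ on $i\R$, and $\frac12|g|\leq|\Phi|\leq\frac32|g|$ at all $\beta\in i\R$ with $|m|\geq\Delta$.
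\item[\emph{(b)}] In all cases, $|g(\beta_0)|\lesssim N\rho\,|1+\beta_0|^2/|\beta_0|$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Since $|\beta_0|\leq R$, the hypothesis implies $\rho R\leq1/4$. Thus $E\leq1/2$ for $|m|\geq\Delta$. Proposition \ref{pr:stable} gives the two-sided estimate at these points, and hence $|\Phi|\leq3$ there. In particular, $S:=\sup_{i\R}|\Phi|$ is finite. The function $\Phi$ has at most $2N$ poles, all in $(-\infty,0)$, and $\Phi(\beta_0)=0$. For $\beta\in i\R$ with $|m|\leq\Delta$ we have $|\beta|\geq|\beta_0|/2$, so Lemma \ref{lm:bern} yields
\begin{align}\label{eq:Phi}
|\Phi(\beta)|\leq\frac{24NS\Delta}{|\beta_0|}\leq\frac S2 .
\end{align}
Consequently $S\leq3$.

(b) If $\Delta>|\beta_0|/(48N)$, then $|g(\beta_0)|\leq2\leq96N\Delta/|\beta_0|$. Otherwise, (a) and \eqref{eq:Phi} give $|g(\beta_0+i\Delta)|\leq144N\Delta/|\beta_0|$, and Lemma \ref{lm:bern} applied to $t$ gives $|g(\beta_0+i\Delta)-g(\beta_0)|\leq12N\Delta/|\beta_0|$. In both cases $|g(\beta_0)|\lesssim N\Delta/|\beta_0|$. Finally, $R\leq3|1+\beta_0|$.
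\end{proof}

The exponent in \eqref{eq:main} comes from the following lemma.

\begin{lemma}\label{lm:refl}
Let $N\geq2$ and $\delta>0$. Let $h$ be a rational function that vanishes at infinity and has at most $N$ poles, each lying in $(-\infty,0)$ or in $-i+(0,\infty)$. Assume that
\[
|h(\zeta)|\leq\frac1{|\zeta|},\qquad|\im h(\zeta)|\leq\delta\,\frac{|1+\zeta|}{|\zeta|^{3/2}}\qquad\forall\zeta\in i\R\setminus\{0\}.
\]
Then $|h(i)+h(-i)|\lesssim N\delta^{2/(2N-1)}$.
\end{lemma}
\begin{proof}
The proof is given in Subsection \ref{sub:refl}.
\end{proof}

\begin{proposition}[{\bf bound on the effective stepsize}]\label{pr:slope}
We have $|\partial_\beta g(0,-i)|\lesssim N^2\rho^{1/(2N-1)}$.
\end{proposition}
\begin{proof}
Let $\beta_0\in i\R\setminus\{0\}$. Denote by $g_0$ and $g_0'$ the values of $g$ and $\partial_\beta g$ at $(-i-\beta_0,\beta_0)$. By Proposition \ref{pr:stable}(a), $\re g\geq0$ for $\re\beta\geq0$, and $|g_0|\leq2$. Lemma \ref{lm:bern} applied to $t$ gives $|g_0'|\leq6N/|\beta_0|$. Together with Taylor's formula, it also gives
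\[
0\leq|g_0|+\re(g_0'\zeta)+\frac{72N^2|\zeta|^2}{|\beta_0|^2}\qquad\text{whenever }\re\zeta\geq0\text{ and }|\zeta|\leq\frac{|\beta_0|}2 .
\]
Take $\zeta$ of modulus $|\beta_0|\sqrt{|g_0|}/(3N)$ in each of the directions $1$, $i$ and $-i$. If $g_0=0$, let $\zeta\to0$ in these directions instead. We obtain
\begin{align}\label{eq:julia}
\max\{|\im g_0'|,\,-\re g_0'\}\leq\frac{27N\sqrt{|g_0|}}{|\beta_0|}.
\end{align}
This is a quantitative form of the classical fact behind Julia's lemma, that the derivative at a boundary extremum has a prescribed argument.

Write $g=P/(Q_1Q_2)$ as in \eqref{eq:form}, and define
\[
h(\beta_0):=\frac{(\partial_\beta P)(-i-\beta_0,\beta_0)}{Q_1(-i-\beta_0)\,Q_2(\beta_0)}=g_0'+g_0\,\frac{Q_2'(\beta_0)}{Q_2(\beta_0)} .
\]
The first expression shows that $h$ is rational and vanishes at infinity. It has at most $N$ poles, each of the form $-1/\gamma_j$ or $-i+1/\gamma_j$. Since $|Q_2'/Q_2|\leq N/|\beta_0|$ at $\beta_0$, the second expression gives
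\begin{align}\label{eq:hg}
|h(\beta_0)|\leq\frac{8N}{|\beta_0|},\qquad|h(\beta_0)-g_0'|\leq\frac{2N\sqrt{|g_0|}}{|\beta_0|}.
\end{align}
Combining \eqref{eq:julia}, \eqref{eq:hg} and Proposition \ref{pr:cons}(b), we find
\begin{align}\label{eq:hreal}
\max\{|\im h(\beta_0)|,\ -\re h(\beta_0),\ |h(\beta_0)-g_0'|\}\lesssim N\sqrt{N\rho}\;\frac{|1+\beta_0|}{|\beta_0|^{3/2}} .
\end{align}
Apply Lemma \ref{lm:refl} to $h/(8N)$, with $\delta$ an absolute multiple of $\sqrt{N\rho}$. Since $N^{1/(2N-1)}\leq2$, this gives $|h(i)+h(-i)|\lesssim N^2\rho^{1/(2N-1)}$. At $\beta_0=\pm i$, the right-hand side of \eqref{eq:hreal} is also $\lesssim N^2\rho^{1/(2N-1)}$. This bounds $|\im h(-i)|$ and $-\re h(-i)$. It bounds $\re h(-i)$ as well, because
\[
\re h(-i)\leq|h(i)+h(-i)|-\re h(i).
\]
Hence $|h(-i)|\lesssim N^2\rho^{1/(2N-1)}$. The bound on $|h(\beta_0)-g_0'|$ in \eqref{eq:hreal}, at $\beta_0=-i$, completes the proof.
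\end{proof}

\subsection{Pointwise and ergodic lower bounds}

The next theorem, together with Theorems \ref{th:up} and \ref{th:ue}, proves \eqref{eq:main}.

\begin{theorem}[{\bf lower iteration complexity bounds for $\MM_N$}]\label{th:lower}
There is an absolute constant $\kappa_0>0$ such that, for all $N\geq2$ and $0<\rho\leq\kappa_0N^{-12}$,
\[
K_N^{\rm p}(\rho)\gtrsim N^{-2}\rho^{-\frac{2N}{2N-1}}\log\frac1\rho,\qquad
K_N^{\rm e}(\rho)\gtrsim N^{-2}\rho^{-\frac{2N}{2N-1}} .
\]
\end{theorem}
\begin{proof}
Suppose that, on every problem \eqref{eq:test}, all outputs with $k\geq K$ are $\rho$-solutions. Then (H$_\rho$) holds. Put
\[
\omega:=N^2\rho^{1/(2N-1)}\geq N^2\rho^{1/3}.
\]
Take $\alpha=0$ and $\beta=-i+i\nu$ with $\nu\in\R$, so that $R=1$ and $m=i\nu$. In this proof, $g$ and $\Phi$ are functions of $\nu$, and $\kappa_0$ is taken as small as needed. In particular, Proposition \ref{pr:cons}(a) applies with $\beta_0=-i$ and $\Delta=8\rho$. By Lemma \ref{lm:bern},
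\begin{align}\label{eq:second}
|g''(\nu)|+|\Phi''(\nu)|\lesssim N^2\qquad\text{for }|\nu|\leq1/2 .
\end{align}

\emph{Step 1: the size of $g$.} Propositions \ref{pr:cons}(b) and \ref{pr:slope} and \eqref{eq:second} give
\[
|g(0)|\lesssim N\rho\leq\omega\sqrt\rho,\qquad|g'(\nu)|\lesssim\omega\quad\text{for }|\nu|\leq\sqrt\rho .
\]
Therefore $|\Phi(\sqrt\rho)|\leq\frac32|g(\sqrt\rho)|\lesssim\omega\sqrt\rho$. Since $\Phi(0)=0$, Taylor's formula and \eqref{eq:second} yield $|\Phi'(\nu)|\lesssim\omega$ for $|\nu|\leq\sqrt\rho$. Using $|g|\leq2|\Phi|$, we obtain the first of the estimates
\begin{align}\label{eq:gsmall}
|g(\nu)|\lesssim\omega|\nu|\quad\text{for }8\rho\leq|\nu|\leq\sqrt\rho,\qquad\qquad|g(0)|\lesssim\rho\omega .
\end{align}
The second follows from the first at $\nu=8\rho$ and the bound on $g'$.

\emph{Step 2: choice of the problem.} Let $I$ be the interval with endpoints $0$ and $\pm\rho^{2/3}$, with the sign chosen so that $\nu\re g'(0)\leq0$ on $I$. The function
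\[
\Pi(\nu):=(1-mq)\,\frac{Q_2(\beta)}{Q_2(-i)}
\]
is a polynomial of degree at most $N+1$, and $\Pi(0)=1$. Moving a maximizer of $|\Pi|$ on $I$ by at most $\rho^{5/6}$ and using Lemma \ref{lm:markov}, we find $\nu\in I$ with
\[
|\nu|\geq\rho^{5/6},\qquad|\Pi(\nu)|\geq\big(1-2(N+1)^2\rho^{1/6}\big)\max_I|\Pi|\geq\frac12 .
\]
Fix this $\nu$. Since $|Q_2(\beta)/Q_2(-i)|\leq(1+|\nu|)^N\leq2$, we have $|1-mq|\geq1/4$. Also, $E\leq3\rho/|\nu|$. Proposition \ref{pr:stable}(c) thus gives
\begin{align}\label{eq:theta}
|\varphi_k(t)|\leq\theta:=\frac{36\rho}{|\nu|}\leq\rho^{1/12}\leq\frac12\qquad\forall k\geq K .
\end{align}

\emph{Step 3: the pointwise case.} By \eqref{eq:second}, \eqref{eq:gsmall} and the choice of $I$,
\[
1-|t|\leq\re g(\nu)\lesssim\rho\omega+N^2\rho^{4/3}\leq2\rho\omega .
\]
Since $\rho\omega\leq\kappa_0$, it follows that $|t|\geq\exp(-c\rho\omega)$ for an absolute constant $c$. By \eqref{eq:theta}, $|t|^{K-1}\leq\rho^{1/12}$. Hence $K\gtrsim\log(1/\rho)/(\rho\omega)$.

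\emph{Step 4: the ergodic case.} Here $1-t^k=kg\varphi_k(t)$. Average this identity over $k=K,\dots,2K-1$. Using $|t|\leq1$, \eqref{eq:theta} and \eqref{eq:gsmall}, we obtain
\[
\frac12\leq|1-t^K\varphi_K(t)|\leq2K|g(\nu)|\,\theta\lesssim K\rho\omega .
\]
Hence $K\gtrsim1/(\rho\omega)$.
\end{proof}

\begin{corollary}[{\bf length of the inner loop}]\label{cor:length}
Fix $\kappa>0$ and put $\ell:=\log(1/\rho)$. As $\rho\to0$, the least $N\geq2$ such that $K_N^{\rm e}(\rho)\leq\rho^{-1}\ell^\kappa$ is $\Theta(\ell/\log\ell)$, with constants depending only on $\kappa$.
\end{corollary}
\begin{proof}
For $N=\lceil\ell/(\kappa\log\ell)\rceil+1$, Theorem \ref{th:ue} gives $K_N^{\rm e}(\rho)\lesssim\rho^{-1}\ell^{\kappa/2}$. Conversely, suppose that $K_N^{\rm e}(\rho)\leq\rho^{-1}\ell^\kappa$. We may assume that $N\leq\ell$. For small $\rho$, Theorem \ref{th:lower} then applies and gives $\exp(\ell/(2N-1))\lesssim\ell^{\kappa+2}$. Taking logarithms proves the claim.
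\end{proof}

\begin{corollary}[{\bf no stationary one-vector method converges}]\label{cor:none}
For every $N$ and every method in $\MM_N$, there is a problem \eqref{eq:test} on which $\{u_k\}$ does not converge to the solution. The same is true of $\{\overline u_k\}$.
\end{corollary}
\begin{proof}
Otherwise (H$_\rho$) holds for every $\rho\in(0,1]$. Propositions \ref{pr:cons}(b) and \ref{pr:slope} then show that $g(0,\cdot)$ vanishes to order at least two at $-i$. Its real part is nonnegative on the right half-plane, whereas a leading term $c(\beta+i)^n$ with $c\neq0$ and $n\geq2$ has negative real part along some ray into that half-plane. Hence $g(0,\cdot)\equiv0$, and so $\varphi_k(t)=1$ for $\alpha=0$. Letting $\rho\to0$ in Proposition \ref{pr:stable}(c), we obtain $(\beta+i)\,q(0,\beta)=1$ for all $\beta\in i\R\setminus\{-i\}$. This is impossible, since $q(0,\cdot)$ is continuous at $-i$.
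\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item All test problems have the same forward operator, a rotation by a right angle. So the lower bounds persist when $F$ is linear and known in advance.
\item The lower bounds concern stationary methods whose output remains accurate from iteration $K$ on. We prove nothing about methods whose coefficients vary with $k$ or with the data. The algorithm of \cite{AG} ends its inner loop by a test, so it is not itself in $\MM_N$.
\item For fixed $N$, the upper and lower bounds agree up to constants. When $N$ grows with $1/\rho$, a gap of order $N^2$ remains.
\end{enumerate}

\subsection{Proof of Lemma \ref{lm:refl}}\label{sub:refl}

We express $h(i)+h(-i)$ as a small integral plus a sum of residues, and we bound the residues in terms of $\im h$. Fix $\tau\in(0,1]$ and define
\[
\xi:=\zeta+\frac1\zeta,\qquad\chi(\xi):=1-\big(1-(1+\tau\xi)^{-N}\big)^2,\qquad\psi_\pm(\zeta):=\frac{\chi(\pm\xi)}{\xi}.
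\]
Let $\mathbb C_\pm:=\{\zeta\;|\;\pm\re\zeta>0\}$, and note that
\begin{align}\label{eq:rexi}
\re\xi=\re\zeta\cdot\frac{1+|\zeta|^2}{|\zeta|^2}.
\end{align}
The rational function $\psi_\pm$ vanishes at $0$ and at infinity. By \eqref{eq:rexi}, its only poles in the closure of $\mathbb C_\pm$ are $i$ and $-i$. Both are simple, with residue $1/2$.

Let $\Sigma_\pm$ be the sum of the residues of $h\psi_\pm$ in $\mathbb C_\pm$. Integrate upward along $i\R$, with small indentations to the left of $i$ and $-i$. Since $h\psi_\pm=\mathcal O(|\zeta|^{-2})$, we may close the contour to the right for $h\psi_+$ and to the left for $h\psi_-$. Subtracting the two results gives
\begin{align}\label{eq:resid}
\frac{h(i)+h(-i)}2=\frac1{2\pi i}\int_{i\R}h\,(\psi_--\psi_+)\,d\zeta-\Sigma_+-\Sigma_- .
\end{align}
The indentations have been removed because $\psi_--\psi_+$ is regular at $\pm i$.

\medskip\noindent\emph{The integral.} For $\zeta=iy$ we have $\xi=i\sigma$, where $\sigma=y-1/y$. Each half-axis is mapped bijectively onto $\R$, and $dy/|y|\leq d\sigma/|\sigma|$. Moreover, $|1-\chi(\pm i\sigma)|\leq\min\{N\tau|\sigma|,2\}^2$. Since $|h(iy)|\leq1/|y|$, the integral term in \eqref{eq:resid} has modulus at most
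\begin{align}\label{eq:int}
\frac2\pi\int_\R\frac{\min\{N\tau|\sigma|,2\}^2}{\sigma^2}\,d\sigma=\frac{16}\pi N\tau\leq6N\tau .
\end{align}

\noindent\emph{The residues.} Let $h^*(\zeta):=\overline{h(-\bar\zeta)}$ and $W:=h-h^*$, where the bars now denote complex conjugation. On $i\R$ we have $W=2i\im h$. The function $W$ has at most $N$ poles $\eta$ in each half-plane $\mathbb C_\pm$. With the product taken over these poles, the function
\[
W(\zeta)\,\frac{(\pm\zeta)^{3/2}}{1\pm\zeta}\prod_\eta\frac{\zeta-\eta}{\zeta+\bar\eta}
\]
is holomorphic in $\mathbb C_\pm$ and continuous up to the boundary. It tends to zero at infinity and is bounded by $2\delta$ on $i\R$. The maximum principle gives
\begin{align}\label{eq:W}
|W(\zeta)|\leq2\delta\,\frac{1+|\zeta|}{|\zeta|^{3/2}}\prod_\eta\left|\frac{\zeta+\bar\eta}{\zeta-\eta}\right|\qquad\forall\zeta\in\mathbb C_\pm .
\end{align}

Around each pole $\zeta_j$ of $h$, draw the open disc of radius $\varrho_j:=\frac14\min\{|\re\zeta_j|,1\}$. Let $G_\pm$ be the union of those discs that lie in $\mathbb C_\pm$. In each half-plane, the poles of $h$ lie on one of the lines $\im\zeta=0$ and $\im\zeta=-1$, and the poles of $h^*$ lie on the other. Thus the poles of $h^*$ in $\mathbb C_\pm$ are at distance at least $3/4$ from $G_\pm$, and
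\begin{align}\label{eq:Sigma}
\Sigma_\pm=\frac1{2\pi i}\int_{\partial G_\pm}W\psi_\pm\,d\zeta .
\end{align}

Let $\zeta\in\partial G_\pm$ lie on the circle around $\zeta_j$, and put $\lambda:=\max\{|\re\zeta_j|,1\}$. Then
\[
\tfrac34|\re\zeta_j|\leq|\re\zeta|\leq\tfrac54\lambda,\qquad1+|\zeta|\geq\lambda .
\]
We need three estimates at $\zeta$. First, each factor in \eqref{eq:W} satisfies
\[
\left|\frac{\zeta+\bar\eta}{\zeta-\eta}\right|\leq1+\frac{2\min\{|\re\zeta|,|\re\eta|\}}{|\zeta-\eta|}\leq11\lambda .
\]
Indeed, $\zeta$ lies in none of the open discs. So $|\zeta-\eta|\geq|\re\eta|/4$ if $\eta$ is a pole of $h$ with $|\re\eta|\leq1$, and $|\zeta-\eta|\geq1/4$ for every other $\eta$. Second, by \eqref{eq:rexi},
\[
\frac{\varrho_j}{|\xi|}\cdot\frac{1+|\zeta|}{|\zeta|^{3/2}}
\leq\frac1{3\lambda}\cdot\frac{(1+|\zeta|)\,|\zeta|^{1/2}}{1+|\zeta|^2}
\leq\frac2{3\lambda(1+|\zeta|)^{1/2}}\leq\lambda^{-3/2}.
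\]
Third, $|1\pm\tau\xi|\geq1+\frac34\tau|\re\zeta_j|$ and $\tau\leq1$, so
\[
|\chi(\pm\xi)|\leq3\,|1\pm\tau\xi|^{-N}\leq3\,(4/3)^N\max\{1,\tau\lambda\}^{-N}.
\]
By \eqref{eq:W} and these three estimates, the part of \eqref{eq:Sigma} that comes from the $j$-th circle has modulus at most
\[
6\cdot15^N\delta\,\lambda^{N-3/2}\max\{1,\tau\lambda\}^{-N}\leq6\cdot15^N\delta\,\tau^{3/2-N}.
\]
There are at most $N$ circles in total. With \eqref{eq:resid} and \eqref{eq:int}, this gives
\[
|h(i)+h(-i)|\leq12N\big(\tau+15^N\delta\,\tau^{3/2-N}\big)\qquad\forall\tau\in(0,1].
\]
Let $\tau_*:=(15^N\delta)^{2/(2N-1)}\leq15^{4/3}\delta^{2/(2N-1)}$. If $\tau_*\leq1$, the choice $\tau=\tau_*$ gives $|h(i)+h(-i)|\leq24N\tau_*$. If $\tau_*>1$, the same inequality holds because $|h(\pm i)|\leq1$. \qed

\appendix
\section{Auxiliary results}

The first lemma is an inequality of Bernstein type for rational functions; see \cite{BE} for sharp results of this kind.

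\begin{lemma}\label{lm:bern}
Let $n\geq2$, and let $f$ be a rational function with at most $n$ poles, all in $(-\infty,0)$. If $|f|\leq S$ on $i\R$, then
\[
|f'(\zeta)|\leq\frac{6nS}{|\zeta|},\qquad|f''(\zeta)|\leq\frac{36n^2S}{|\zeta|^2}\qquad\text{whenever }\re\zeta\geq0\text{ and }\zeta\neq0 .
\]
\end{lemma}
\begin{proof}
Being rational and bounded on $i\R$, the function $f$ is bounded at infinity. Denote its poles by $-p_j$. By the maximum principle, $|f(\eta)|\leq S$ for $\re\eta\geq0$, and
\[
|f(\eta)|\leq S\prod_j\left|\frac{\eta-p_j}{\eta+p_j}\right|\qquad\text{for }\re\eta<0 .
\]
Let $|\eta-\zeta|\leq|\zeta|/(3n)$ and $\re\eta<0$. Then $|\re\eta|\leq|\eta|/(2n)$, so $2p_j|\re\eta|\leq(|\eta|^2+p_j^2)/(2n)$. The square of each factor is therefore at most $(2n+1)/(2n-1)$, and the product is at most $\exp(n/(2n-1))\leq2$. Hence $|f|\leq2S$ on the closed disc with center $\zeta$ and radius $|\zeta|/(3n)$. Cauchy's estimates give both bounds.
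\end{proof}

\begin{lemma}[Markov's inequality; see \cite{BE}]\label{lm:markov}
If $\Pi$ is a complex polynomial of degree at most $n$ and $I\subset\R$ is a compact interval of length $|I|>0$, then $\max_I|\Pi'|\leq2n^2|I|^{-1}\max_I|\Pi|$.
\end{lemma}

\end{document}
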